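# Asynchronous Proximal Gradient Iterations: A Telescoping Proof of the Feyzmahdavian–Johansson Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feyzmahdavian and Johansson proved that the proximal incremental aggregated gradient method, with delays at most $\tau$, has iteration complexity linear in $\tau$, both for convex problems and under quadratic growth. We give a short, self-contained proof of these guarantees, with the same assumptions and step-sizes. It recovers their convex bound exactly and slightly improves their linear rate. The main observation is that the error caused by the delays is at most the decrease of a monotone energy over the last $\tau$ steps. Both rates then follow from one pair of inequalities in which every coefficient equals one. We also give a short proof of their central sequence lemma, although our argument does not need it.

## 1 Introduction

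When the terms of an objective function are stored on different machines, waiting for a fresh gradient of every term is expensive. Aggregated gradient methods avoid the wait by reusing the latest available gradient of each term [3, 4]. The price is that the objective need not decrease at every step, so the usual proof for the proximal gradient method breaks down.

Feyzmahdavian and Johansson [1] address this difficulty with general lemmas on delayed recursions. Their paper does not single out one theorem. We take its main result to be its leading guarantee, for the proximal incremental aggregated gradient (PIAG) method [1, Theorems 4.4 and 4.8]. This guarantee allows step-sizes up to $1/(L(2\tau+1))$. It gives a last-iterate complexity of $\mathcal O(L(\tau+1)/\epsilon)$ for convex problems, and $\mathcal O((Q+1)(\tau+1)\log(1/\epsilon))$ under quadratic growth with condition number $Q$. Their proof builds a different weighted recursion for each case and checks each against a general sequence lemma.

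This note replaces those steps by a direct argument. Its contributions are as follows.

- We reduce PIAG to two inequalities in which neither the step-size nor the smoothness constant appears (Lemma 4.3).
- We derive both rates from these inequalities in a few lines (Lemma 3.1). This proves the guarantees of [1] in full (Theorems 4.4 and 4.7).
- For readers who regard the central sequence lemma [1, Lemma 3.5] as the main result, we prove it in full by a one-step Lyapunov inequality (Lemma 3.2).

The energy we use is that of Sun, Sun, Li and Liao [7], and the telescoping step has a precursor in the work of Vanli, Gürbüzbalaban and Ozdaglar [5]. Section 4.1 says what is borrowed and what is added. We do not revisit the maximum-type recursions of [1] or its other applications.

### 1.1 Notation and Preliminaries

We write $\mathbb N_0=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{dist}$ for the distance to a set. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use two textbook facts [12]. An $L$-smooth function $f$ satisfies

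$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}
$$

If $z$ minimizes a $\sigma$-strongly convex function $\varphi$, then $\varphi(z)+\frac\sigma2\|z-u\|^2\le\varphi(u)$ for every $u$.

Fix $\tau\in\mathbb N_0$. Given a non-negative sequence $\{W_k\}$, we put $W_k=0$ for $k<0$ and define

$$
S_k=\sum_{j=1}^{\tau}W_{k-j},\qquad M_k=\sum_{j=1}^{\tau}(\tau+1-j)\,W_{k-j}.
$$

Comparing coefficients gives

$$
M_0=0,\qquad M_{k+1}=M_k+\tau W_k-S_k,\qquad M_k\le\tau S_k. \tag{2}
$$

## 2 Lyapunov Analysis With and Without Delays

Consider first the proximal gradient method with step-size $\gamma\le 1/L$. Let $\Delta_k$ be the objective gap. Let $D_k$ and $W_k$ be the squared distance to the solution set and the squared step length, each divided by $2\gamma$. The classical analysis (see [13, Chapter 10]) rests on

$$
\Delta_{k+1}+W_k\le\Delta_k,\qquad D_{k+1}+\Delta_{k+1}\le D_k.
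$$

The first inequality makes the gaps monotone and the second bounds their sum, so $k\Delta_k\le D_0$.

With delays, both inequalities acquire an error proportional to $S_k$. We will show that replacing $\Delta_k$ by the energy $E_k=\Delta_k+\gamma LM_k$ gives

$$
E_{k+1}+W_k\le E_k, \tag{3a}
$$

$$
D_{k+1}+E_{k+1}\le D_k+S_k. \tag{3b}
$$

There is no need to cancel the remaining error $S_k$. By (3a), it is at most $E_{k-\tau}-E_k$, which telescopes.

The approach of [1] instead merges the two delayed inequalities, with suitably chosen weights, into a recursion

$$
X_k+V_{k+1}\le q_kV_k+p_k\sum_{\ell=k-\tau_k}^{k}W_\ell-r_kW_k+e_k, \tag{4}
$$

in which the term $-r_kW_k$ must cancel the delayed terms. The next section treats both forms. Only (3) is used for PIAG.

## 3 Sequence Results for Delayed Iterations

### 3.1 Results for the Pair (3)

The first lemma contains all the convergence analysis that we need.

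**Lemma 3.1.** *Let $\{D_k\}$, $\{E_k\}$ and $\{W_k\}$ be non-negative sequences satisfying (3a) and (3b) for all $k\in\mathbb N_0$.*

1. *For every $k\in\mathbb N_0$,*
$$
D_k+(k+\tau)E_k\le D_0+\tau E_0.
$$

2. *Suppose also that $D_k\le\kappa E_k$ for some $\kappa\ge0$ and all $k$. Then, for every real $N\ge2\tau+1$ and every $k\in\mathbb N_0$,*
$$
D_k+NE_k\le\Bigl(1-\frac1{\kappa+N}\Bigr)^k(D_0+NE_0).
$$

*Proof.* See Appendix A.1. ∎

Note that the lemma requires no relation between $\kappa$ and $\tau$.

### 3.2 Results for the Recursion (4)

The next statement is Lemma 3.5 of [1], with its conclusions merged into one inequality.

**Lemma 3.2.** *Let $\{V_k\}$, $\{W_k\}$ and $\{X_k\}$ be non-negative sequences satisfying (4), where $0\le\tau_k\le\tau$, $p_k,r_k\ge0$ and $e_k\in\mathbb R$. Suppose that one of the following conditions holds for all $k\in\mathbb N_0$.*

1. *We have $q_k=1$ and $p_k+\dots+p_{k+\tau}\le r_k$.*
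2. *We have $p_k=p>0$, $r_k=r>0$ and $q\le q_k\le1$, where $q\in(0,1)$ and $2\tau+1\le\min\{1/(1-q),\,r/p\}$.*

*Then, with $\pi_k=q_0\cdots q_{k-1}$,*

$$
\frac{V_{K+1}}{\pi_{K+1}}+\sum_{k=0}^K\frac{X_k}{\pi_{k+1}}\le V_0+\sum_{k=0}^K\frac{e_k}{\pi_{k+1}},\qquad K\in\mathbb N_0.
$$

*Proof.* See Appendix A.2. ∎

Dropping either term on the left gives the bounds stated in [1].

## 4 Application to the Proximal Incremental Aggregated Gradient Method

Consider the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),
$$

where $R$ is proper, closed and convex. The assumptions are those of [1].

**Assumption 4.1.** The function $P$ attains its minimum $P^\star$. Its set of minimizers is denoted by $\mathcal X^\star$.

**Assumption 4.2.** Every $f_i$ is convex and $L_i$-smooth. We put $L=\frac1n\sum_iL_i>0$, so that $F$ is $L$-smooth.

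The PIAG method with step-size $\gamma>0$ computes

$$
g_k=\frac1n\sum_{i=1}^n\nabla f_i(x_{s_{i,k}}),\qquad
x_{k+1}=\underset{u}{\operatorname{argmin}}\Bigl\{R(u)+\langle g_k,u\rangle+\frac{\|u-x_k\|^2}{2\gamma}\Bigr\}. \tag{5}
$$

The indices $s_{i,k}$ are arbitrary integers with $\max\{k-\tau,0\}\le s_{i,k}\le k$. This covers both the serial and the parameter-server implementations.

We take $x_0\in\operatorname{dom}R$, since otherwise the bounds below are infinite. The only exception is Theorem 4.4 with $\tau=0$, whose proof does not use $P(x_0)$ and applies to any $x_0$.

Write $h=\gamma L(2\tau+1)$ and $\Delta_k=P(x_k)-P^\star$, and define

$$
W_k=\frac{\|x_{k+1}-x_k\|^2}{2\gamma},\qquad D_k=\frac{\operatorname{dist}(x_k,\mathcal X^\star)^2}{2\gamma},\qquad E_k=\Delta_k+\gamma LM_k.
$$

Thus $E_k\ge\Delta_k$ and $E_0=\Delta_0$. The following lemma connects PIAG with the pair (3).

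**Lemma 4.3.** *Under Assumptions 4.1 and 4.2, the iterates (5) satisfy, for all $k\in\mathbb N_0$,*

$$
E_{k+1}+2W_k\le E_k+hW_k, \tag{6a}
$$

$$
D_{k+1}+E_{k+1}+W_k\le D_k+h(W_k+S_k). \tag{6b}
$$

*In particular, (3a) and (3b) hold when $h\le1$.*

*Proof.* See Appendix B.1. ∎

Part 1 of Lemma 3.1 now gives the convex guarantee [1, Theorem 4.4].

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, let $0<\gamma\le1/(L(2\tau+1))$. For all $k\ge1$ and $x^\star\in\mathcal X^\star$,*

$$
P(x_k)-P^\star\le\frac{\frac1{2\gamma}\|x_0-x^\star\|^2+\tau\bigl(P(x_0)-P^\star\bigr)}{k+\tau}.
$$

*Proof.* See Appendix B.2. ∎

**Remark 4.5.** The same argument covers step-sizes almost twice as large. For $1\le h<2$, inequality (6a) still makes $E_k$ non-increasing. Summing (6b) and then (6a) gives

$$
kE_k\le D_0+(h\tau+h-1)\sum_{j<k}W_j\le D_0+c\,(E_0-E_k),\qquad c=\frac{h\tau+h-1}{2-h}.
$$

Hence the bound of Theorem 4.4 holds in this range with $c$ in place of $\tau$.

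For a linear rate we add quadratic growth.

**Assumption 4.6.** For some $\mu>0$ and all $x\in\operatorname{dom}R$, we have $P(x)-P^\star\ge\frac\mu2\operatorname{dist}(x,\mathcal X^\star)^2$. We put $Q=L/\mu$.

**Theorem 4.7.** *Under Assumptions 4.1, 4.2 and 4.6, let $\gamma=h/(L(2\tau+1))$ with $h\in(0,1]$. Then*

$$
\Phi_k=P(x_k)-P^\star+\tfrac L2\operatorname{dist}(x_k,\mathcal X^\star)^2
$$

*satisfies*

$$
\Phi_k\le\Bigl(1-\frac{h}{(Q+1)(2\tau+1)}\Bigr)^k\Phi_0,\qquad k\in\mathbb N_0.
$$

*Proof.* See Appendix B.2. ∎

Theorem 4.8 of [1] bounds the objective gap and the distance term of $\Phi_k$ separately by

$$
\Bigl(1-\frac{h}{h+(Q+1)(2\tau+1)}\Bigr)^k\Phi_0.
$$

The factor in Theorem 4.7 is smaller, so both of those bounds follow.

### 4.1 Comparison with Prior Work

**The original proof.** To our knowledge, [1] contains the only earlier proof with these step-sizes and constants. It starts from the same two one-step estimates as ours, (9) and (10) below. The first is due to Vanli et al. [5, proof of Lemma 3.3], with an earlier variant in [4]. The second goes back to [2]; see also [8, Lemma 4.1]. We prove both. From there the arguments differ as follows.

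| Step | Proof in [1] | Present proof |
|---|---|---|
| Recursions | Two weighted combinations of (9) and (10), with weights $k+\tau$ and $1/(\gamma L)$ | One pair, (3) |
| Step-size check, convex case | A rational inequality in $k$ and $\tau$ | $h\le1$ |
| Step-size check, quadratic growth | Two polynomial inequalities in $h$, $\tau$ and $Q$, after splitting the gap with weight $Q/(Q+1)$ | $h\le1$ |
| Final step | The general lemma for (4), proved with a weighted double sum and Bernoulli's inequality | One unweighted sum and one contraction |

**The energy.** Memory terms like $M_k$ are standard for delayed systems, where they are called Lyapunov–Krasovskii functionals. They appear in the analysis of ARock [11], and our proof of Lemma 3.2 is an application of this standard device. For PIAG, the energy $E_k$ and its monotonicity are due to Sun et al. [7, equation (3.1) and Lemma 1]. They obtain rates through a quadratic inequality for a modified energy, which leads to the complexity $\mathcal O(\tau^3L^2/\epsilon)$ reported in [1]. Earlier, Zhang, Dai, Guo and Peng [8, Theorem 4.1] bounded an energy of the same shape by $D_0/k$, for step-sizes of order $1/(L\tau^3)$. They also combine the objective gap and the distance to prove a linear rate.

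**The telescoping step.** Vanli et al. [5, proof of Theorem 3.6] bound a window of squared steps by a difference of objective values. The objective is not monotone, so this leaves a remainder over a longer window. They repeat the substitution inductively and obtain a complexity quadratic in $\tau$. Their later work [6] obtains linear dependence for strongly convex problems through the sequence lemma of [2].

Our additions are inequality (6b) and Lemma 3.1. The same energy satisfies both inequalities of Lemma 4.3 with the same constant $h$, and telescoping it leaves no remainder.

**Later work.** Wu et al. [9] extend the approach based on (4) to delay-adaptive step-sizes. Zhu, Heath and Mitra [10] give a short analysis of SAG, SAGA and the incremental aggregated gradient method, which uses the relations (2). Their linear rate does not need convex components. It assumes $R=0$ and strong convexity of $F$, and uses the step-size $1/(16L\tau)$, so it implies neither Theorem 4.4 nor Theorem 4.7.

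## 5 Conclusions

The two inequalities behind the classical proximal gradient analysis survive bounded delays once the objective gap is replaced by a monotone energy. The one remaining error term is bounded by the recent decrease of that energy. This is enough to prove both PIAG guarantees of [1], without time-varying weights or a general theory of delayed recursions.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

By (3a), the sequence $\{E_k\}$ is non-increasing.

**Part 1.** Sum (3b) over the first $k$ steps. Each $W_j$ occurs in at most $\tau$ of the sums $S_0,\dots,S_{k-1}$, so

$$
D_k+kE_k\le D_0+\tau\sum_{j<k}W_j\overset{(3a)}{\le}D_0+\tau(E_0-E_k).
$$

**Part 2.** Put $E_k=E_0$ for $k<0$. Then (3a) holds for all integers $k$, and hence $S_k\le E_{k-\tau}-E_k$. Define

$$
U_k=D_k+(N-2\tau)E_k+2\sum_{j=1}^{\tau}E_{k-j}.
$$

The weights on the $E$-terms are non-negative and add up to $N$. Therefore $U_0=D_0+NE_0$, and monotonicity gives

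$$
D_k+NE_k\le U_k\le(\kappa+N)E_{k-\tau}. \tag{7}
$$

By (3b) and $N-2\tau\ge1$,

$$
\begin{aligned}
U_k-U_{k+1}&=(D_k-D_{k+1})+(N-2\tau)(E_k-E_{k+1})+2(E_{k-\tau}-E_k)\\
&\ge(E_{k+1}-S_k)+(E_k-E_{k+1})+2(E_{k-\tau}-E_k)\\
&\ge E_{k-\tau}.
\end{aligned}
$$

The upper bound in (7) now gives $U_{k+1}\le\bigl(1-\frac1{\kappa+N}\bigr)U_k$. Iterate, and use the lower bound in (7). ∎

### A.2 Proof of Lemma 3.2

It suffices to find $U_k\ge V_k$ with $U_0=V_0$ and

$$
X_k+U_{k+1}\le q_kU_k+e_k,
$$

since we can then divide by $\pi_{k+1}$ and sum. Note that the sum in (4) is at most $W_k+S_k$.

**Case 1.** Take $U_k=V_k+\sum_{j=1}^\tau(p_k+\dots+p_{k+\tau-j})W_{k-j}$. From step $k$ to step $k+1$, the added sum changes by $(p_{k+1}+\dots+p_{k+\tau})W_k-p_kS_k$. Hence

$$
X_k+U_{k+1}\le U_k+(p_k+\dots+p_{k+\tau}-r_k)W_k+e_k\le U_k+e_k.
$$

**Case 2.** Take $U_k=V_k+2pM_k$. By (2) and $(2\tau+1)p\le r$,

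$$
X_k+U_{k+1}\le q_kV_k+2pM_k-pS_k+e_k\le q_kU_k+e_k.
$$

The last step uses $2(1-q_k)M_k\le2(1-q)\tau S_k\le S_k$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.3

Let $\delta_j=\|x_{j+1}-x_j\|$, with $\delta_j=0$ for $j<0$, so that $\frac L2\delta_j^2=\gamma LW_j$. Fix $k$ and write $y_i=x_{s_{i,k}}$. The delay bound gives $\|x_k-y_i\|\le\sum_{j=1}^\tau\delta_{k-j}$.

The function minimized in (5) is $(1/\gamma)$-strongly convex. Compare its values at $x_{k+1}$ and at any $u\in\operatorname{dom}R$, and add $F(x_{k+1})$ to both sides. This gives

$$
P(x_{k+1})+W_k+\frac{\|x_{k+1}-u\|^2}{2\gamma}\le P(u)+\frac{\|x_k-u\|^2}{2\gamma}+\eta(u), \tag{8}
$$

where $\eta(u)=F(x_{k+1})-F(u)-\langle g_k,x_{k+1}-u\rangle$. We use two choices of $u$.

**The point $u=x_k$.** By (1), the Lipschitz continuity of each $\nabla f_i$, and $2ab\le a^2+b^2$,

$$
\eta(x_k)\le\tfrac L2\delta_k^2+\|\nabla F(x_k)-g_k\|\,\delta_k
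\le\tfrac L2\delta_k^2+L\sum_{j=1}^\tau\delta_{k-j}\delta_k
\le\gamma L\bigl((\tau+1)W_k+S_k\bigr).
$$

Thus (8) yields

$$
\Delta_{k+1}+2W_k\le\Delta_k+\gamma L\bigl((\tau+1)W_k+S_k\bigr). \tag{9}
$$

Adding $\gamma LM_{k+1}=\gamma L(M_k+\tau W_k-S_k)$ gives (6a).

**The point $u\in\mathcal X^\star$ nearest to $x_k$.** Convexity gives $f_i(u)\ge f_i(y_i)+\langle\nabla f_i(y_i),u-y_i\rangle$. Using this, then (1), and then the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\eta(u)&\le\frac1n\sum_{i=1}^n\bigl(f_i(x_{k+1})-f_i(y_i)-\langle\nabla f_i(y_i),x_{k+1}-y_i\rangle\bigr)\\
&\le\frac L2\Bigl(\sum_{j=0}^\tau\delta_{k-j}\Bigr)^2\le\gamma L(\tau+1)(W_k+S_k).
\end{aligned}
$$

Since $\|x_{k+1}-u\|\ge\operatorname{dist}(x_{k+1},\mathcal X^\star)$, inequality (8) yields

$$
D_{k+1}+\Delta_{k+1}+W_k\le D_k+\gamma L(\tau+1)(W_k+S_k). \tag{10}
$$

Adding $\gamma LM_{k+1}\le\gamma L\tau S_{k+1}\le\gamma L\tau(W_k+S_k)$ gives (6b). ∎

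### B.2 Proofs of Theorems 4.4 and 4.7

In both theorems $h\le1$, so Lemma 4.3 allows us to apply Lemma 3.1. Recall that $\Delta_k\le E_k$ and $\Delta_0=E_0$.

Part 1 gives $(k+\tau)\Delta_k\le D_0+\tau\Delta_0$. Since $D_0\le\|x_0-x^\star\|^2/(2\gamma)$, this proves Theorem 4.4.

Under Assumption 4.6 we have $D_k\le\Delta_k/(\gamma\mu)\le E_k/(\gamma\mu)$. Apply part 2 with $\kappa=1/(\gamma\mu)$ and $N=1/(\gamma L)=(2\tau+1)/h$. Then

$$
D_k+N\Delta_k=N\Phi_k,\qquad \kappa+N=\frac{(Q+1)(2\tau+1)}{h},
$$

which proves Theorem 4.7. ∎
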